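# A Short Proof that Single-Variable Interventions Identify Joint Effects in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments that change several variables at once are often unavailable, so their effects must be inferred from simpler data. Kekić, Garrido Mejia and Schölkopf (2025) proved that observational and single-intervention data suffice when the outcome is a sum of nonlinear, separately confounded contributions. We give a short proof of their theorem. We draw the interventional regime at random and show, by a one-line orthogonality computation, that the regression of the outcome is affine in the intervention indicators. The joint effect is then the sum of the $K$ single-intervention regressions minus $K-1$ times the observational regression. The argument uses only basic properties of conditional expectation. It requires neither densities nor knowledge of the causal order.

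## 1 Introduction

Decisions often involve several actions, while the available experiments vary only one. A hospital, for instance, may have routine records and a separate trial for each of $K$ drugs. In each trial, the other drugs are still prescribed in response to the trial drug and to unrecorded features of the patient. Every dataset is therefore confounded, and none directly shows the effect of fixing all the doses.

Predicting that effect is a case of the *Intervention Generalization Problem* (Bravo-Hermsdorff et al., 2023). Kekić et al. (2025) solved it for additive outcome mechanisms. Their proof derives the conditional distribution of the confounders in three kinds of regime and compares the results. This suggests a question: *Can one computation cover all the regimes?*

It can, once the regime is treated as another exogenous variable. Our contributions are:

1. A proof of the identifiability theorem that consists of one orthogonality computation and one linear identity. It is given in full in Appendices A.2 and A.3.
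2. Short derivations, by the same device, of the two extensions in Kekić et al. (2025).
3. An example that clarifies how the support assumption must be read.

## 2 Problem Statement

### 2.1 Background and Notation

We work with structural causal models (SCMs; Pearl, 2009). Vectors are bold, and we abbreviate $\mathbf A_{<k}=(A_1,\dots,A_{k-1})$ and $\mathbf A_{\le k}=(A_1,\dots,A_k)$. The zero, all-ones and unit vectors in $\{0,1\}^K$ are $\mathbf 0$, $\mathbf 1$ and $\mathbf e_k$. All functions are measurable.

**Interventions in SCMs.** A perfect stochastic intervention on $A_k$ substitutes $A_k:=\tilde A_k$ for its structural assignment. The draws $\tilde A_k$ are independent of each other and of all other exogenous variables. A *regime* is a vector $\mathbf r\in\{0,1\}^K$, where $r_k=1$ means that $A_k$ is intervened on.

### 2.2 Setting

The model contains actions $\mathbf A=(A_1,\dots,A_K)$, hidden confounders $\mathbf C=(C_1,\dots,C_K)$, and a real outcome $Y:=f(\mathbf A,\mathbf C,U)$. The confounders and the noise $U$ are exogenous. The actions may influence each other acyclically. We number them in a topological order, which the analyst need not know.

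In regime $\mathbf r$, let $P_{\mathbf r}$ be the law of $\mathbf A$ and let

$$m_{\mathbf r}(\mathbf a)=\mathbb E_{\mathbf r}[Y\mid \mathbf A=\mathbf a]$$

be the regression of the outcome on the actions. We are given the law of $(\mathbf A,Y)$ in the observational regime $\mathbf 0$ and in the single-intervention regimes $\mathbf e_1,\dots,\mathbf e_K$. The target is the *joint interventional effect*

$$\tau(\mathbf a)=\mathbb E[Y\mid \mathrm{do}(a_1,\dots,a_K)]=\mathbb E[f(\mathbf a,\mathbf C,U)].$$

In regime $\mathbf 1$ the actions are independent of $(\mathbf C,U)$, so $\tau$ is a version of $m_{\mathbf 1}$.

**Identifiability.** An effect is identifiable in a model class if any two models in the class that produce the given laws also produce the same effect. As usual for regressions, equality is meant almost everywhere (a.e.). For discrete actions, or for continuous effects, this is equality at every point of the support.

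## 3 Related Work

Lee et al. (2019) and Jung et al. (2023) give graphical conditions for combining experiments in the *nonparametric setting*. The present problem needs restrictions beyond the graph. Saengkyongam and Silva (2020) obtain identifiability by assuming additive Gaussian noise.

The closest work is that of Kekić et al. (2025). Theorem 1, Proposition 1 and Corollary 1 below are their results, and theirs is the only earlier proof we know. It has four stages:

1. Bayes' rule shows that the posterior of a confounder is unchanged by an earlier intervention.
2. Graphical separation gives three factorizations of the joint posterior of the confounders.
3. Three integral computations decompose the corresponding regressions.
4. An estimator $\sum_k\hat f_k(\mathbf a,R_k)$ is fitted to the training regimes and shown to extrapolate.

The additive form in the indicators $R_k$ is their idea, and formula (2) below is implicit in their last stage. We show directly that the true regression has this form. One computation replaces the first three stages, and no estimator has to be constructed.

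*Regime indicators* go back to Pearl (1993) and Dawid (2002). Treating them as random variables in a pooled model is the approach of *Joint Causal Inference* (Mooij et al., 2020), and we borrow that device. Our orthogonality computation is an instance of the weak union property of conditional independence (Dawid, 1979), written out in full.

Related extrapolation identities are known for densities. Bravo-Hermsdorff et al. (2023) use products and ratios of densities in *factor graph* models. Yi et al. (2026) extrapolate log-density ratios over the affine hull of the observed conditions. Here the affine quantity is a conditional mean.

## 4 General Non-Identifiability

Kekić et al. (2025, Example 1) show that identification can fail for an unrestricted outcome mechanism. It can also fail for an additive one if the regimes do not overlap, even when they have the same *closed* support.

**Example 1.** Let $D\subset\mathbb R$ be open and dense with finite Lebesgue measure, and let $b$ be the indicator of its complement. Let $V_1$ be uniform on $D$, let $C_2$ be a fair bit, and write $\oplus$ for addition modulo 2. Define

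$$\begin{array}{llll}
\mathcal M: & A_1:=V_1, & A_2:=C_2\oplus b(A_1), & Y:=A_2\oplus C_2,\\
\widetilde{\mathcal M}: & A_1:=V_1, & A_2:=C_2, & Y:=b(A_1)+(A_2\oplus C_2).
\end{array}$$

Take $\tilde A_1$ standard normal and $\tilde A_2$ a fair bit. In every regime, the actions have closed support $\mathbb R\times\{0,1\}$.

In regimes $\mathbf 0$ and $\mathbf e_1$, both models make $A_2$ a fair bit independent of $A_1$ and give $Y=b(A_1)$. In regime $\mathbf e_2$, both give $Y=\tilde A_2\oplus C_2$. The given laws therefore coincide. Yet the joint effects are $\tfrac12$ and $\tfrac12+b(a_1)$, which differ with positive probability under $P_{\mathbf 1}$.

## 5 Assumptions

We use the two assumptions of Kekić et al. (2025).

**Assumption 1 (Intervention Support).** The laws $P_{\mathbf 0},P_{\mathbf e_1},\dots,P_{\mathbf e_K},P_{\mathbf 1}$ have a common support, in the sense that they have the same null sets.

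**Assumption 2 (Additive Outcome Mechanism).** The model has the form

$$Y:=\sum_{k=1}^K f_k(A_k,C_k)+U,\qquad A_k:=g_k(\mathbf A_{<k},C_k,V_k), \tag{1}$$

with $U,C_1,\dots,C_K,V_1,\dots,V_K$ mutually independent.

Kekić et al. work with densities relative to Lebesgue or counting measure. In that setting, Assumption 1 says that the densities of the actions are positive on the same set, up to null sets. Example 1 shows that the theorem would be false if only the closed supports had to agree.

As in the original proof, the summands in (1) must have finite means in the regimes considered. Finite conditional means are enough (Appendix A.4).

## 6 Theoretical Results

### 6.1 Identifiability of Joint Interventional Effect

**Theorem 1 (Identifiability; Kekić et al., 2025).** *If Assumptions 1 and 2 hold, the observational and single-intervention laws determine the joint interventional effect. For almost every $\mathbf a$,*

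$$\mathbb E[Y\mid\mathrm{do}(a_1,\dots,a_K)]=\sum_{k=1}^K m_{\mathbf e_k}(\mathbf a)-(K-1)\,m_{\mathbf 0}(\mathbf a). \tag{2}$$

*Proof sketch.* Draw the regime $\mathbf R$ at random. The rest of the system affects the $k$-th summand only through $(\mathbf A_{<k},R_k)$. The noise in that summand affects the other actions only through $A_k$. So the regression of the summand on $(\mathbf A,\mathbf R)$ depends only on $(\mathbf A_{\le k},R_k)$.

Each summand thus involves a single indicator, and $\mathbb E[Y\mid\mathbf A,\mathbf R]$ is affine in $\mathbf R$. An affine function is determined by its values at $\mathbf 0,\mathbf e_1,\dots,\mathbf e_K$, and evaluating it at $\mathbf 1$ gives (2). Appendix A contains the complete proof. ∎

Formula (2) is unchanged when the actions are relabelled. It can therefore be used without knowing their order or the graph among them.

### 6.2 Mixed Interventional Effects

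The same affine function can be evaluated at any other regime.

**Proposition 1 (Identifiability of Mixed Interventional Effects).** *If Assumptions 1 and 2 hold, then $m_{\mathbf r}$ is identifiable for every $\mathbf r\in\{0,1\}^K$, and*

$$m_{\mathbf r}=m_{\mathbf 0}+\sum_{k=1}^K r_k\,(m_{\mathbf e_k}-m_{\mathbf 0})\qquad P_{\mathbf r}\text{-a.e.}$$

See Appendix B for the proof.

### 6.3 Additivity with Respect to a Partition

Actions may also interact and share confounders within blocks, provided each block is intervened on as a whole.

**Definition 1.** Let $\mathfrak B$ be a partition of $\{1,\dots,K\}$, and let $B(k)$ be the block containing $k$. A model is *additive with respect to $\mathfrak B$* if Assumption 2 holds with (1) replaced by

$$Y:=\sum_{B\in\mathfrak B}f_B(\mathbf A_B,\mathbf C_B)+U,\qquad A_k:=g_k(\mathbf A_{<k},\mathbf C_{B(k)},V_k).$$

**Corollary 1.** *Let the model be additive with respect to $\mathfrak B$, and let $\mathbf e_B$ be the indicator vector of $B$. If $P_{\mathbf 0}$, $P_{\mathbf 1}$ and all the $P_{\mathbf e_B}$ have a common support, then*

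$$\tau=\sum_{B\in\mathfrak B}m_{\mathbf e_B}-(|\mathfrak B|-1)\,m_{\mathbf 0}\qquad\text{a.e.}$$

See Appendix C for the proof.

## 7 Discussion and Outlook

Each hypothesis has one role in the proof. Independence of the exogenous variables ties each summand to a single indicator. Additivity makes the whole regression affine in the indicators. Common support lets us compare the regressions at the same point.

The computation never uses the form of the intervened mechanism. Lemma 1 therefore also holds for soft interventions that replace $g_k$ by another function of the same inputs. It does use the independence of the confounders, and it is natural to ask which forms of dependence among them still allow identification.

## A Proof of Theorem 1

### A.1 A Note on Variable Types

The variables may be discrete, continuous or neither, and the mechanisms may be deterministic. The proof is the same in every case.

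### A.2 Lemma

Let $\mathbf R$ be a random regime, independent of all other exogenous variables, and run the model in regime $\mathbf R$:

$$A_k:=\begin{cases}g_k(\mathbf A_{<k},C_k,V_k)&\text{if }R_k=0,\\ \tilde A_k&\text{if }R_k=1.\end{cases}$$

Conditioning this *pooled model* on $\mathbf R=\mathbf r$ gives regime $\mathbf r$. Expectations below refer to the pooled model, and we write $T_k=f_k(A_k,C_k)$.

**Lemma 1.** *For every $k$, almost surely, $\;\mathbb E[T_k\mid\mathbf A,\mathbf R]=\mathbb E[T_k\mid\mathbf A_{\le k},R_k]$.*

*Proof.* Let $X=(\mathbf A_{<k},R_k)$ and $Z=(C_k,V_k,\tilde A_k)$. Let $N$ collect all exogenous variables outside $Z$, including $\mathbf R$. Then $Z$ is independent of $N$, and the assignments show that:

- (i) $X$ is a function of $N$;
- (ii) $A_k$ and $T_k$ are functions of $(X,Z)$;
- (iii) $(\mathbf A,\mathbf R)$ is a function of $(A_k,N)$.

Put $\varepsilon=T_k-\mathbb E[T_k\mid X,A_k]$. For all bounded $u=u(A_k)$ and $v=v(N)$,

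$$\mathbb E[\varepsilon uv]=\mathbb E\big[\varepsilon u\,\mathbb E[v\mid X,Z]\big]=\mathbb E\big[\varepsilon u\,\mathbb E[v\mid X]\big]=0. \tag{3}$$

The first equality holds because $\varepsilon u$ is a function of $(X,Z)$, by (ii). The second holds because $Z$ is independent of $(v,X)$, by (i). The third holds because $\varepsilon$ is orthogonal to every bounded function of $(X,A_k)$.

Rectangles form a $\pi$-system generating $\sigma(A_k,N)$, so (3) gives $\mathbb E[\varepsilon\mid A_k,N]=0$. By (iii) and the tower rule, $\mathbb E[\varepsilon\mid\mathbf A,\mathbf R]=0$, which is the claim. ∎

### A.3 Proof of Main Result

*Proof of Theorem 1.* Take $\mathbf R$ uniform on $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_K,\mathbf 1\}$, and write $\mathbb E[T_k\mid\mathbf A_{\le k},R_k]=\varphi_k(\mathbf A_{\le k},R_k)$. Since $U$ is independent of $(\mathbf A,\mathbf R)$, summing Lemma 1 over $k$ gives $\mathbb E[Y\mid\mathbf A,\mathbf R]=F(\mathbf A,\mathbf R)$, where

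$$F(\mathbf a,\mathbf r)=\mathbb E[U]+\sum_{k=1}^K\varphi_k(\mathbf a_{\le k},r_k). \tag{4}$$

Switching $r_k$ changes only the $k$-th term. Hence, for every $\mathbf a$,

$$F(\mathbf a,\mathbf 1)-F(\mathbf a,\mathbf 0)=\sum_{k=1}^K\big(F(\mathbf a,\mathbf e_k)-F(\mathbf a,\mathbf 0)\big). \tag{5}$$

Conditioning on $\mathbf R=\mathbf r$ shows that $F(\cdot,\mathbf r)=m_{\mathbf r}$ holds $P_{\mathbf r}$-a.e. in each of these regimes. By Assumption 1, the union of the exceptional sets is null in all of them. Since $m_{\mathbf 1}=\tau$, equation (5) is (2). The right-hand side of (2) is determined by the given laws, so $\tau$ is identifiable. ∎

### A.4 Remarks on the Conventions

The following remarks show that our conventions lose no generality.

**Moments.** Suppose that only $\mathbb E[\,|T_k|\mid\mathbf A,\mathbf R]<\infty$ almost surely. The proof of Lemma 1 applies to each bounded truncation of $T_k$. By conditional dominated convergence, $\mathbb E[T_k\mid\mathbf A,\mathbf R]$ is still a function of $(\mathbf A_{\le k},R_k)$, which is all that (4) needs.

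**Continuous models.** If $\tau$ is continuous and the $\varphi_k$ can be chosen continuous, equal closed supports do suffice. In that case $F(\cdot,\mathbf r)$ is the unique continuous version of $m_{\mathbf r}$ on the common support, and (5) gives (2) at every point of it.

**Intervention laws.** We used the same law for $\tilde A_k$ in regimes $\mathbf e_k$ and $\mathbf 1$. If the joint regime uses other laws, Assumption 1 forces them to have the same null sets as the single-intervention ones. Neither $\tau$ nor the meaning of "almost every" changes.

## B Proof of Proposition 1

Add $\mathbf r$ to the possible values of $\mathbf R$ in Appendix A.3. By (4),

$$F(\mathbf a,\mathbf r)=F(\mathbf a,\mathbf 0)+\sum_{k=1}^K r_k\big(F(\mathbf a,\mathbf e_k)-F(\mathbf a,\mathbf 0)\big).$$

It remains to check that the common null sets of Assumption 1 are also $P_{\mathbf r}$-null.

Let $\nu_k$ be the law of $\tilde A_k$, so that $P_{\mathbf 1}=\bigotimes_k\nu_k$. By Assumption 1, $P_{\mathbf 0}$ has a positive density with respect to $P_{\mathbf 1}$. Thus, for $\bigotimes_{j<k}\nu_j$-almost every $\mathbf a_{<k}$, the law of $g_k(\mathbf a_{<k},C_k,V_k)$ has a density $p_k(\cdot\mid\mathbf a_{<k})$ with respect to $\nu_k$. Generating the actions in order shows that $P_{\mathbf r}$ has the density $\prod_{k:r_k=0}p_k(a_k\mid\mathbf a_{<k})$ with respect to $P_{\mathbf 1}$, as required. ∎

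## C Proof of Corollary 1

Blocks may interleave in the causal order, so we replace Lemma 1 by a short induction. It is the probabilistic form of the rectangle property of communication protocols (see Kushilevitz and Nisan, 1997).

Toss an independent fair coin $R_B$ for each block, and intervene on $B$ when $R_B=1$. Fix $B$. Let $Z$ consist of $R_B$ and $(C_k,V_k,\tilde A_k)_{k\in B}$, and let $N$ consist of all other coins and exogenous variables. Then $Z$ and $N$ are independent.

Reveal $R_B,A_1,\dots,A_K$ in turn. Each is a function of the variables already revealed and just one of $Z$ and $N$. Such a step preserves conditional independence. Indeed, suppose that $Z$ and $N$ are independent given $H$, and that $G$ is a function of $(H,Z)$. For bounded $v$,

$$\mathbb E[v(N)\mid H,G,Z]=\mathbb E[v(N)\mid H,Z]=\mathbb E[v(N)\mid H],$$

so $Z$ and $N$ are independent given $(H,G)$. The case where $G$ is a function of $(H,N)$ is symmetric.

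Hence $Z$ and $N$ are independent given $(\mathbf A,R_B)$. The summand $f_B(\mathbf A_B,\mathbf C_B)$ is a function of $(\mathbf A,Z)$, and the other coins belong to $N$. Its conditional law given $\mathbf A$ and all the coins therefore depends only on $(\mathbf A,R_B)$. Taking means in the regimes $\mathbf 0$, $\mathbf e_B$ and $\mathbf 1$ gives (4) with one term per block. The rest of Appendix A.3 applies unchanged. ∎
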